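\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\Lt}{\widetilde{L}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\remarkend}{\hfill$\triangleleft$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Analysis of Online Density Ratio Estimation\\ under Continuous Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

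\begin{document}
\maketitle

\begin{abstract}
Under \emph{continuous covariate shift}, a learner must track a moving density ratio from as little as one unlabeled example per round. Zhang, Zhang, Zhao and Sugiyama proved that an online ensemble of logistic models does so with dynamic regret $\Ot(\max\{T^{1/3}V_T^{2/3},1\}+T/N_0)$ with high probability, where $V_T$ is the variation of the input distributions and $N_0$ is the offline sample size. We give a short, self-contained proof for the same algorithm. We fix the offline sample and compare the learner with the minimizers of the resulting losses. Every round then has nonnegative regret, and a classical argument of Khas'minskii turns a bound in expectation into an exponential tail, with no variance estimate. The proof also removes the $T/N_0$ term and weakens realizability to a lower bound on the density ratio. Their excess risk guarantee for the importance-weighted predictor follows as well.
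\end{abstract}

\section{Introduction}
A predictor trained on one input distribution is often deployed on another. When the conditional law of the label is unchanged, the usual remedy is to weight each training example by the ratio of the test and training densities~\cite{shimodaira}. Zhang et al.~\cite{source} studied the case where the test distribution keeps moving and reveals only a few unlabeled examples at a time. They estimate the ratio by an online ensemble, prove a high-probability dynamic regret bound for it (their Theorem~2), and deduce an excess risk bound for the weighted predictor (their Theorem~3).

Their proof of the regret bound rests on fifteen lemmas, and much of its length has two causes. First, the online losses are noisy, so self-normalized martingale inequalities are worked into the analysis of both layers of the ensemble. Second, the true ratio does not minimize the loss in which regret is measured, because that loss involves the offline sample. This calls for a further concentration argument, which produces the $T/N_0$ term.

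We show that a change of comparator removes both difficulties. The regret bound follows from one short proposition and two deterministic lemmas. One of the lemmas is the classical interval regret bound, which we prove in full, so the regret analysis quotes no external result.

\textbf{Technical Contributions.} We condition on the offline sample and compete with the exact minimizer of each round's conditional loss. This stronger benchmark is easier to analyze for two reasons. The offline part of the loss is the same in every round, so it cancels when two rounds are compared, and an outdated minimizer costs only the \emph{square} of the distance between the two distributions. Moreover, the regret of each round is \emph{nonnegative}. Interval regret bounds the expected remaining regret after any history, and a nonnegative sum with this property has an exponential tail.

\section{Preliminaries}
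This section reviews the closest results and identifies the ideas that we borrow.

\textbf{Dynamic Regret for Curved Losses.} Baby and Wang~\cite{baby} obtained the $T^{1/3}P_T^{2/3}$ rate for exp-concave losses, where $P_T$ is the path length of the comparators, by analyzing KKT conditions. Simpler arguments now exist, through mixability~\cite{mix} and through reductions to switching or interval regret~\cite{switch,interval}; see also~\cite{dimension} on the role of the dimension. These results allow arbitrary comparators, which ours does not. However, they analyze other algorithms and bound the regret on the \emph{observed} losses. To obtain a guarantee like that of~\cite{source} from them, one must still control the sampling noise and relate $P_T$ to $V_T$.

\textbf{Non-stationary Stochastic Optimization.} Cutting time into pieces of small variation is standard~\cite{besbes,sa}, and is also done in~\cite{source}. Huang and Wang~\cite{huang} combine it with a comparison of excess losses across rounds. They obtain the same exponents for a window selection method when the population losses are strongly convex and smooth with interior minimizers. Our Lemma~\ref{lem:stable} is an instance of the usual perturbation argument under quadratic growth~\cite{bonnans}.

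\textbf{Interval Regret.} Lemma~\ref{lem:interval} contains no new idea. It combines the analyses of the online Newton step~\cite{ons} and Adapt-ML-Prod~\cite{prod}, geometric coverings~\cite{flh,daniely}, and the cancellation of a second-order regret term by curvature~\cite{metagrad,universal}.

\textbf{High-Probability Bounds.} Fast rates with high probability are usually proved by bounding a conditional variance and applying a Freedman-type inequality~\cite{kakade,mehta,hoeven}, as in~\cite{source}. We use instead the discrete form of Khas'minskii's lemma~\cite{khas}, also known in martingale theory through Garsia's inequality~\cite{garsia}. We are not aware of an earlier use of it together with interval regret.

\section{From Interval Regret to Dynamic Regret}
\label{sec:reduction}
We describe the learning problem and then state a reduction that does not depend on the density ratio model.

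\subsection{Problem Setup}
We follow~\cite{source}. Let $T\ge2$, and let $\D_0,\dots,\D_T$ be fixed distributions of $(\x,y)$ that share the conditional law of $y$ given $\x$ and have density ratios $r_t^*(\x)=\D_t(\x)/\D_0(\x)$. The learner starts with a set $S_0$ of $N_0$ labeled examples from $\D_0$. In round $t\in[T]$ it receives a nonempty set $S_t$ of unlabeled examples from $\D_t$, possibly just one. All examples are independent, and $\E_{S_t}$ denotes the average over $S_t$. The shift of the input distribution up to round $t$ is
\[
V_t=\sum_{\tau=2}^t\norm{\D_\tau-\D_{\tau-1}}_1 .
\]
Before seeing $S_t$, the learner chooses a parameter $\theta_t$ in a compact set $\Theta$, which determines a ratio estimate $\widehat r_t$. It then observes a bounded continuous loss $\Lh_t:\Theta\to\R$ built from $S_0$ and $S_t$. Regret is measured in the loss $\Lt_t(\theta)=\E[\Lh_t(\theta)\mid S_0]$. We write $\norm{\Delta}_M^2=\Delta^\top M\Delta$. As in~\cite{source}, $\Ot$ hides problem constants and logarithms of $T$ and $1/\delta$.

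\subsection{A Reduction without Variance Estimates}
Fix $S_0$ and choose
\[
u_t\in\operatorname*{arg\,min}_{\theta\in\Theta}\Lt_t(\theta).
\]
These comparators do not depend on the online data, and they may lie on the boundary of $\Theta$.

\begin{proposition}
\label{prop:reduction}
Suppose that, for some constants $\Gamma,\kappa>0$,
\begin{itemize}
\item[\textup{(a)}] $\sum_{t\in I}\big(\Lh_t(\theta_t)-\Lh_t(u)\big)\le\Gamma$ for every data stream, interval $I\subseteq[T]$ and $u\in\Theta$;
\item[\textup{(b)}] $\Lt_t(u_s)-\Lt_t(u_t)\le\kappa^2\norm{\D_t-\D_s}_1^2$ for all $s,t\in[T]$.
\end{itemize}
Let $B=\Gamma+2T^{1/3}(\kappa\Gamma V_T)^{2/3}$ and $\delta\in(0,1)$. Then, with probability at least $1-\delta$ over $S_1,\dots,S_T$,
\[
\sum_{t=1}^T\big(\Lt_t(\theta_t)-\Lt_t(u_t)\big)\le 2B\ln(2/\delta).
\]
\end{proposition}
The proof is in Appendix~\ref{app:reduction}. Condition (a) serves twice. It lets the comparator change over time, and it lets the analysis restart after any history, which gives the tail bound.

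\section{Instantiation: The Logistic Model}
\label{sec:logistic}
Let $\phi$ be a feature map into $\R^d$ with $\norm{\phi(\x)}_2\le R$, and let $\Theta=\{\theta:\norm{\theta}_2\le S\}$. With $q(z)=\ln(1+e^z)$, the estimate and the loss of~\cite{source} are
\[
\widehat r_t(\x)=e^{-\phi(\x)^\top\theta_t},\qquad
\Lh_t(\theta)=\tfrac12\E_{S_0}\big[q(-\phi^\top\theta)\big]+\tfrac12\E_{S_t}\big[q(\phi^\top\theta)\big].
\]
Thus $\Lt_t$ is obtained by replacing $\E_{S_t}$ with $\E_{\D_t}$. Put
\[
\beta=e^{SR},\qquad c=\frac1{4(1+\beta)},\qquad \Sigma=\E_{\D_0}[\phi\phi^\top],\qquad
M_t=\tfrac12\E_{S_0}[\phi\phi^\top]+\tfrac12\E_{\D_t}[\phi\phi^\top].
\]
We exclude the trivial case $\Sigma=0$ and let $\alpha$ be the square root of the smallest \emph{nonzero} eigenvalue of $\Sigma$.

Both $\Lh_t$ and $\Lt_t$ have the form $f(\theta)=\E_\z[q(\z^\top\theta)]$ for a random vector $\z=\pm\phi(\x)$. On $[-SR,SR]$ we have $0<q'\le\beta/(1+\beta)$ and $q''\ge\beta/(1+\beta)^2\ge2c$. By Taylor's theorem, for $\theta,u\in\Theta$,
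\[
f(u)\ge f(\theta)+\inner{\nabla f(\theta)}{u-\theta}+c\,\E_\z\big[(\z^\top(u-\theta))^2\big].
\]
For $\Lh_t$ we combine this with Jensen's inequality $\inner{\nabla f(\theta)}{\Delta}^2\le\E_\z[(\z^\top\Delta)^2]$. For $\Lt_t$ we combine it with the first-order optimality of $u_t$. The results are
\begin{align}
\Lh_t(\theta)-\Lh_t(u)&\le a-ca^2,\qquad\text{where } a=\inner{\nabla\Lh_t(\theta)}{\theta-u},\label{eq:curv}\\
\Lt_t(\theta)-\Lt_t(u_t)&\ge c\,\norm{\theta-u_t}_{M_t}^2.\label{eq:growth}
\end{align}

\subsection{The Online Ensemble}
We recall the algorithm of~\cite{source}, which we leave unchanged.

\textbf{Intervals.} Let $\mathcal C$ consist of the dyadic intervals $[j2^k,(j+1)2^k-1]$ with $j\ge1$, $k\ge0$ and $j2^k\le T$. Their number $K$ satisfies $T\le K\le2T$. Each $I_i=[s_i,e_i]\in\mathcal C$ has a base-learner, which is active in the rounds $t\in I_i$.

\textbf{Base-learner.} Learner $i$ starts anywhere in $\Theta$ and runs the online Newton step with regularization parameter $1$:
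\[
\theta_{t+1,i}=\Pi_\Theta^{A_{t,i}}\big[\theta_{t,i}-\gamma A_{t,i}^{-1}g_{t,i}\big],\qquad
g_{t,i}=\nabla\Lh_t(\theta_{t,i}),\qquad
A_{t,i}=\mathrm{Id}+\sum_{\tau=s_i}^tg_{\tau,i}g_{\tau,i}^\top,
\]
where $\Pi_\Theta^A$ is the projection onto $\Theta$ in the norm $\norm{\cdot}_A$.

\textbf{Meta-learner.} The output $\theta_t$ is the average of the active $\theta_{t,i}$ with weights proportional to $\eta_{t-1,i}v_{t-1,i}$. These come from Adapt-ML-Prod. Starting from $v_{s_i-1,i}=1/K$ and $Q_{s_i-1,i}=1$,
\begin{align*}
m_{t,i}&=\inner{\nabla\Lh_t(\theta_t)}{\theta_t-\theta_{t,i}}/(SR),&
Q_{t,i}&=Q_{t-1,i}+m_{t,i}^2,\\
\eta_{t,i}&=\min\Big\{\tfrac12,\sqrt{(\ln K)/Q_{t,i}}\Big\},&
v_{t,i}&=\big(v_{t-1,i}(1+\eta_{t-1,i}m_{t,i})\big)^{\eta_{t,i}/\eta_{t-1,i}}.
\end{align*}

\subsection{Theoretical Guarantees}
The next two lemmas verify the conditions of Proposition~\ref{prop:reduction}. Both are deterministic and hold for every $S_0$. The proofs for this section are in Appendix~\ref{app:logistic}.

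\begin{lemma}
\label{lem:interval}
Let $\gamma\ge2(1+\beta)$ and $\rho=2\ln(1+\beta)$. The ensemble satisfies condition \textup{(a)} with
\[
\Gamma=2\log_2(2T)\Big(\frac{2S^2}{\gamma}+\frac{\gamma d}{2}\ln(1+TR^2)+\frac{17\rho^2}{c}\ln(2T)\Big)=\mathcal O(d\log^2T).
\]
\end{lemma}

\begin{lemma}
\label{lem:stable}
If $r_t^*\ge1/\beta$ for all $t$, then condition \textup{(b)} holds with $\kappa=\beta R/\alpha$.
\end{lemma}

Substituting them into Proposition~\ref{prop:reduction} proves the main result.

\begin{theorem}
\label{thm:regret}
Suppose that $r_t^*\ge1/\beta$ for all $t$ and that $\gamma\ge2(1+\beta)$. Let $B=\Gamma+2T^{1/3}(\beta R\Gamma V_T/\alpha)^{2/3}$. For every $S_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\Big(\Lt_t(\theta_t)-\min_{\theta\in\Theta}\Lt_t(\theta)\Big)\le2B\ln(2/\delta)=\Ot\big(\max\{T^{1/3}V_T^{2/3},1\}\big).
\]
\end{theorem}

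Theorem~2 of~\cite{source} takes $\gamma=3(1+\beta)$ and assumes \emph{realizability}: $r_t^*=\exp(-\phi^\top\theta_t^*)$ for some $\theta_t^*\in\Theta$. In that case $r_t^*\ge1/\beta$ and $\Lt_t(\theta_t^*)\ge\min_\Theta\Lt_t$. Hence Theorem~\ref{thm:regret} implies their bound on the regret against $r_t^*$, without the term $T/N_0$.

\begin{remark}[hidden factors]
The constant in~\cite{source} also depends on the conditioning of the features. Their Lemma~15 assumes $\E_{\D_0}|\phi^\top\Delta|\ge\alpha_0\norm{\Delta}_2$ for all $\Delta$, and multiplies $V_T$ by $\beta/\alpha_0$. That assumption implies $\alpha\ge\alpha_0$, and Appendix~\ref{app:alpha} shows that such a dependence is unavoidable. Their proof has the logarithmic factor $\log T\log(T/\delta)$, and ours is at most of order $\log^2T\log(2/\delta)$. The two agree for fixed $\delta$, and ours is larger by at most a factor of order $\log T$ for small $\delta$. We have not optimized the powers of $\beta$.\remarkend
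\end{remark}

\textbf{Excess Risk of the Predictor.} Let $\W\subseteq\R^d$ be compact with diameter $D$. Suppose that the prediction loss $\ell_\w=\ell(\w^\top\x,y)$ is $G$-Lipschitz in $\w\in\W$ and satisfies $|\ell_\w|\le L$. The risk in round $t$ is $R_t(\w)=\E_{\D_t}[\ell_\w]$, and the learner predicts with $\widehat\w_t\in\arg\min_{\w\in\W}\E_{S_0}[\widehat r_t\ell_\w]$. The following is Theorem~3 of~\cite{source} with explicit constants.

\begin{theorem}
\label{thm:risk}
Assume realizability, and let $\gamma$, $B$ and $\delta$ be as in Theorem~\ref{thm:regret}. Put $\Lambda=\ln\big(6T(1+2DT)/\delta\big)$. With probability at least $1-\delta$,
\begin{align*}
\frac1T\sum_{t=1}^T\Big(R_t(\widehat\w_t)-\min_{\w\in\W}R_t(\w)\Big)
&\le4\beta L\sqrt{\frac{B\ln(6/\delta)}{cT}}+\frac{23\beta L}{c}\sqrt{\frac{d\Lambda}{N_0}}+\frac{4\beta G}{T}\\
&=\Ot\big(N_0^{-1/2}+\max\{T^{-1/3}V_T^{1/3},T^{-1/2}\}\big).
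\end{align*}
\end{theorem}

\begin{remark}[comparison with the original proof]
In~\cite{source}, regret is converted into estimation error by a uniform bound for general Bregman divergences (their Theorem~1). Here~\eqref{eq:growth} does this deterministically, and it only remains to show that $u_t$ is close to $\theta_t^*$. This also avoids a gap in the original conversion. Its proof treats $z\psi'(z)-\psi(z)$ as strongly convex, whereas for the logistic divergence function $\psi$ this expression equals $\ln(1+z)$.\remarkend
\end{remark}

\section{Conclusion}
We have reproved the regret and excess risk guarantees of~\cite{source} for the original algorithm. The regret bound needs only an interval regret bound (Lemma~\ref{lem:interval}) and the stability of minimizers (Lemma~\ref{lem:stable}), and its tail comes from nonnegativity (Proposition~\ref{prop:reduction}). The algorithm enters only through $\Gamma$, so both guarantees also hold for any other learner on $\Theta$ with polylogarithmic interval regret.

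\appendix
\section{Omitted Details for Section~\ref{sec:reduction}}
\label{app:reduction}
\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Let $Z_t=\Lt_t(\theta_t)-\Lt_t(u_t)$ and $Y_s=\sum_{t=s}^TZ_t$, and write $\E_s$ for the expectation given $S_1,\dots,S_{s-1}$. Each $Z_t$ is bounded, nonnegative, and determined by $S_1,\dots,S_{t-1}$.

\textbf{Expected remaining regret.} Fix $s\in[T]$ and $h>0$. Grouping the rounds $t\ge s$ by the value of $\lfloor V_t/h\rfloor$ gives at most $1+V_T/h$ intervals. Let $I$ be one of them, with first round $j$, so that $\norm{\D_t-\D_j}_1\le h$ for $t\in I$. Since $u_j$ is fixed and $S_t$ is independent of the past, (a) and (b) give
\[
\E_s\sum_{t\in I}Z_t=\E_s\sum_{t\in I}\big(\Lh_t(\theta_t)-\Lh_t(u_j)\big)+\sum_{t\in I}\big(\Lt_t(u_j)-\Lt_t(u_t)\big)\le\Gamma+|I|\kappa^2h^2 .
\]
Hence $\E_sY_s\le\Gamma+\Gamma V_T/h+T\kappa^2h^2$. Taking $h^3=\Gamma V_T/(\kappa^2T)$, or $h\to0$ if $V_T=0$, yields $\E_sY_s\le B$ for every $s$.

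\textbf{Tail bound (Khas'minskii's argument).} Let $\lambda=1/(2B)$ and $\mu=\max_s\operatorname{ess\,sup}\E_se^{\lambda Y_s}$, which is finite. Since $Y_{T+1}=0$ and $e^x-e^y\le(x-y)e^x$,
\[
\E_se^{\lambda Y_s}-1=\sum_{t=s}^T\E_s\big[e^{\lambda Y_t}-e^{\lambda Y_{t+1}}\big]
\le\lambda\sum_{t=s}^T\E_s\big[Z_t\,\E_te^{\lambda Y_t}\big]\le\lambda\mu\,\E_sY_s\le\frac\mu2 ,
\]
where the second inequality uses $Z_t\ge0$. Thus $\mu\le1+\mu/2$, that is, $\mu\le2$. Markov's inequality gives $\Pr[Y_1>2B\ln(2/\delta)]\le\delta$.
\end{proof}

\section{Omitted Details for Section~\ref{sec:logistic}}
\label{app:logistic}

\subsection{Proof of Lemma~\ref{lem:interval}}
\begin{proof}
Fix $u\in\Theta$ and a base-learner $i$ whose interval $[s,e]$ lies in $[T]$. Sums over $t$ run over $[s,e]$, and we drop the index $i$ from $g,A,m,Q,\eta,v$ when only this learner is involved.

\textbf{Base-learner.} Let $a_t=\inner{g_t}{\theta_{t,i}-u}$. The projection is nonexpansive, so
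\[
\norm{\theta_{t+1,i}-u}_{A_t}^2\le\norm{\theta_{t,i}-u}_{A_{t-1}}^2+a_t^2-2\gamma a_t+\gamma^2g_t^\top A_t^{-1}g_t .
\]
Also $g_t^\top A_t^{-1}g_t=1-\det A_{t-1}/\det A_t\le\ln(\det A_t/\det A_{t-1})$. By~\eqref{eq:curv}, the inequality $c\ge1/(2\gamma)$, and telescoping,
\begin{equation}
\label{eq:base}
\sum_t\big(\Lh_t(\theta_{t,i})-\Lh_t(u)\big)\le\sum_t\Big(a_t-\frac{a_t^2}{2\gamma}\Big)\le\frac{2S^2}{\gamma}+\frac{\gamma d}{2}\ln(1+TR^2).
\end{equation}

\textbf{Meta-learner.} Let $b=\beta/(1+\beta)\in[\frac12,1)$. Since $\norm{\nabla\Lh_t}_2\le bR$, every active learner has $|m_t|\le2b$ and $|\eta_{t-1}m_t|\le b$. In particular, all potentials $v$ are positive. Keep each potential constant while its learner is inactive, so that initially they sum to $1$. By the definition of $\theta_t$, the sum of $\eta_{t-1,j}v_{t-1,j}m_{t,j}$ over the active learners $j$ is zero. Since $x^p\le1+x$ for $x>0$ and $p\in(0,1]$, the sum of the potentials grows by at most $K$ per round. Thus $v_e\le1+KT\le K^3$.

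For $x\ge-b$ we have
\[
x-\ln(1+x)=x^2\int_0^1\frac{y\,dy}{1+xy}\le x^2\int_0^1\frac{dy}{1-by}=\frac{\ln(1+\beta)}{b}\,x^2\le\rho x^2 .
\]
The update of $v_t$ therefore gives $m_t\le\frac{\ln v_t}{\eta_t}-\frac{\ln v_{t-1}}{\eta_{t-1}}+\rho\eta_{t-1}m_t^2$. Moreover $Q_t\le Q_{t-1}+4\le5Q_{t-1}$, so
\[
\eta_{t-1}m_t^2\le\sqrt{\ln K}\,\frac{Q_t-Q_{t-1}}{\sqrt{Q_{t-1}}}\le4\sqrt{\ln K}\big(\sqrt{Q_t}-\sqrt{Q_{t-1}}\big).
\]
Summing, and using $1/\eta_{s-1}\le1/\eta_e\le2+\sqrt{Q_e/\ln K}$ and $\rho\ge1$, we get
\[
\sum_tm_t\le\frac{4\ln K}{\eta_e}+4\rho\sqrt{Q_e\ln K}\le8\ln K+8\rho\sqrt{Q_e\ln K}.
\]
Now apply~\eqref{eq:curv} and maximize the resulting quadratic in $\sqrt{Q_e}$:
\begin{equation}
\label{eq:meta}
\begin{split}
\sum_t\big(\Lh_t(\theta_t)-\Lh_t(\theta_{t,i})\big)&\le SR\sum_tm_t-c(SR)^2(Q_e-1)\\
&\le8SR\ln K+\frac{16\rho^2}{c}\ln K+c(SR)^2\le\frac{17\rho^2}{c}\ln(2T).
\end{split}
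\end{equation}
The last step uses $SR\le\rho/2$, $c\le1/8$ and $2\le K\le2T$.

\textbf{Arbitrary intervals.} An interval $I\subseteq[T]$ is partitioned by its maximal dyadic subintervals, all of which belong to $\mathcal C$. No three of them have the same length, since the dyadic parent of the middle one would lie in $I$. There are thus at most $2\log_2(2T)$ of them. Adding~\eqref{eq:base} and~\eqref{eq:meta} over these intervals proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}
\begin{proof}
Let $\Delta=u_s-u_t$. The offline terms cancel in $\Lt_t-\Lt_s$, so
\[
\Lt_t(u_s)-\Lt_t(u_t)=\Lt_s(u_s)-\Lt_s(u_t)+\tfrac12(\E_{\D_t}-\E_{\D_s})\big[q(\phi^\top u_s)-q(\phi^\top u_t)\big].
\]
Since $r_s^*\ge1/\beta$, we have $cM_s\succeq c\Sigma/(2\beta)\succeq\Sigma/(16\beta^2)$. Almost surely under $\D_0$, and hence under $\D_s$ and $\D_t$, the vector $\phi$ lies in the range of $\Sigma$, so $|\phi^\top\Delta|\le(R/\alpha)\norm{\Delta}_\Sigma$. By~\eqref{eq:growth} and $|q'|\le1$,
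\[
\Lt_t(u_s)-\Lt_t(u_t)\le-\frac{\norm{\Delta}_\Sigma^2}{16\beta^2}+\frac{R}{2\alpha}\norm{\D_t-\D_s}_1\norm{\Delta}_\Sigma\le\frac{\beta^2R^2}{\alpha^2}\norm{\D_t-\D_s}_1^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}
\begin{proof}
Let $\varepsilon=\sqrt{d\Lambda/N_0}$ and $Z_t=\Lt_t(\theta_t)-\Lt_t(u_t)$.

\textbf{Error of the ratio.} Differentiating and using $\D_t=r_t^*\D_0$, we find
\[
\nabla\Lt_t(\theta_t^*)=\tfrac12(\E_{\D_0}-\E_{S_0})\Big[\frac{r_t^*}{1+r_t^*}\,\phi\Big].
\]
Let $H=\E_{\D_t}[\phi\phi^\top]+R^2\varepsilon^2\,\mathrm{Id}$ and $\xi=\frac{r_t^*}{1+r_t^*}H^{-1/2}\phi$. Then $\norm{\xi}_2\le1/\varepsilon$ and $\E_{\D_0}\norm{\xi}_2^2\le\E_{\D_t}[\phi^\top H^{-1}\phi]\le d$. By Bernstein's inequality (Lemma~\ref{lem:bernstein}), we have $\norm{\nabla\Lt_t(\theta_t^*)}_{H^{-1}}\le2\varepsilon$ for all $t$, except with probability $2Te^{-\Lambda}\le\delta/3$. On this event, \eqref{eq:growth} and convexity show that $\Delta=\theta_t^*-u_t$ satisfies
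\[
c\norm{\Delta}_{M_t}^2\le\inner{\nabla\Lt_t(\theta_t^*)}{\Delta}\le2\varepsilon\norm{\Delta}_H\le4\varepsilon\big(\norm{\Delta}_{M_t}+SR\varepsilon\big).
\]
Hence $\norm{\Delta}_{M_t}\le\max\{SR\varepsilon,8\varepsilon/c\}=8\varepsilon/c$. The map $z\mapsto e^{-z}$ is $\beta$-Lipschitz on $[-SR,SR]$, so Cauchy--Schwarz, the triangle inequality and~\eqref{eq:growth} give
\begin{equation}
\label{eq:ratio}
\E_{S_0}|\widehat r_t-r_t^*|\le\sqrt2\,\beta\norm{\theta_t-\theta_t^*}_{M_t}\le\sqrt2\,\beta\big(\sqrt{Z_t/c}+8\varepsilon/c\big).
\end{equation}

\textbf{Error of the predictor.} The rest is the usual analysis of weighted empirical risk minimization, as in~\cite{source}. We have $R_t(\w)=\E_{\D_0}[r_t^*\ell_\w]$ and $|r_t^*\ell_\w|\le\beta L$. For fixed $t$ and $\w$, Hoeffding's inequality bounds the probability that $|\E_{S_0}[r_t^*\ell_\w]-R_t(\w)|>\sqrt2\beta L\varepsilon$ by $2e^{-d\Lambda}$. Take a union bound over $t$ and over a $(1/T)$-net of $\W$ with at most $(1+2DT)^d$ points. Except with probability $\delta/3$, for all $t\in[T]$ and $\w\in\W$,
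\[
\big|\E_{S_0}[\widehat r_t\ell_\w]-R_t(\w)\big|\le L\,\E_{S_0}|\widehat r_t-r_t^*|+\sqrt2\beta L\varepsilon+2\beta G/T.
\]
The excess risk of the minimizer $\widehat\w_t$ is at most twice the right-hand side. By~\eqref{eq:ratio} and $c\le1/8$,
\[
R_t(\widehat\w_t)-\min_{\w\in\W}R_t(\w)\le2\sqrt2\,\beta L\sqrt{Z_t/c}+23\beta L\varepsilon/c+4\beta G/T.
\]
Finally, Theorem~\ref{thm:regret} gives $\sum_tZ_t\le2B\ln(6/\delta)$ except with probability $\delta/3$. Averaging over $t$ and using the concavity of the square root proves the claim.
\end{proof}

\subsection{Discussion on the Dependence on \texorpdfstring{$\alpha$}{alpha}}
\label{app:alpha}
This part is not used in the proofs. It shows that no learner attains the regret bound of~\cite{source} with a constant independent of $\D_0$.

Let $T=n^2$ with $n\ge2$, and take one example per round, inputs $x\in\{-1,0,1\}$, $\phi(x)=x$ and $\Theta=[-1,1]$. Set $\D_0(1)=\frac{e}{n(1+e)}$ and $\D_0(-1)=\frac1{n(1+e)}$, so that $\alpha^2=1/n$. The parameter $\theta^*=0$ gives $\D_0$, while $\theta^*=1$ exchanges the masses at $\pm1$. These two distributions are at $L_1$ distance at most $1/n$. Choose between them by an independent fair coin on each of $n$ blocks of $n$ rounds. Then $V_T\le1$.

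With $\E_{\D_0}$ in place of $\E_{S_0}$ in $\Lt_t$, the regret of round $t$ is $F_{\theta_t^*}(\theta_t)/n$. Here $F_0,F_1\ge0$ are continuous, do not depend on $n$, and vanish only at $0$ and $1$ respectively. In each round, with probability at least $(1-1/n)^n\ge1/4$, all earlier inputs of the block are zero, and then the past is independent of the block's coin. The total regret thus has mean at least $n\min_\Theta(F_0+F_1)/8$, and it is always $\mathcal O(n)$. So, for some fixed sequence of distributions, it is $\Omega(\sqrt T)$ with probability at least an absolute constant. For large enough $N_0$, both the replacement of $\E_{S_0}$ and the term $T/N_0$ are negligible. On this example Theorem~\ref{thm:regret} gives the matching bound $\Ot(\alpha^{-2/3}T^{1/3})=\Ot(\sqrt T)$.

\section{Technical Lemma}
The following standard form of Bernstein's inequality is used only for Theorem~\ref{thm:risk}.
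\begin{lemma}[Lemma 2 of~\cite{smale}]
\label{lem:bernstein}
Let $\xi_1,\dots,\xi_N$ be independent copies of a random vector $\xi\in\R^d$ with $\norm{\xi}_2\le C$ and $\E\norm{\xi}_2^2\le\sigma^2$. For every $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$,
\[
\Big\lVert\frac1N\sum_{n=1}^N\xi_n-\E\xi\Big\rVert_2\le\frac{2C\Lambda}{N}+\sqrt{\frac{2\sigma^2\Lambda}{N}}.
\]
\end{lemma}

\end{document}
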